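\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cube}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\rd}{\mathsf{read}}
\newcommand{\upd}{\mathsf{update}}
\DeclareMathOperator{\polylog}{polylog}

\title{The Price of True Gradients in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic convex objective can be minimized to accuracy $\epsilon$ from $O(1/\epsilon^2)$ examples. Livni asked how many examples are needed if Gradient Descent must also receive an $\epsilon$-accurate population gradient at each of its $T=\Theta(1/\epsilon^2)$ steps. He proved a lower bound of $\tilde\Omega(1/\epsilon^{2.5})$, in exponentially large dimension, for oracles that have first-order access to the loss and are post hoc generalizing.

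We answer the question for oracles with first-order access, up to logarithmic factors, in every dimension $d$ and for every $T$. Without post hoc generalization, the sample complexity is
\[
\tilde\Theta\left(\frac1{\epsilon^2}+\min\left\{\frac d\epsilon,\ \frac{\sqrt{dT}}{\epsilon},\ \frac{T}{\epsilon^2}\right\}\right).
\]
For $T=\Theta(1/\epsilon^2)$, accurate gradients are therefore available at the optimal statistical rate up to dimension about $1/\epsilon$, and no further. With post hoc generalization, we show that the dimension-free sample complexity is $\tilde\Theta(T/\epsilon^3)$. Under Livni's assumptions this raises the exponent from $2.5$ to $5$, which is optimal.
\end{abstract}

\section{Introduction}
When a sample is used repeatedly, and each question depends on earlier answers, empirical averages can drift far from the population values they estimate. Adaptive data analysis \cite{dwork} studies how large the sample must be for some procedure to keep all the answers correct.

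Gradient Descent (GD) is a basic source of such questions. It asks for the gradient of the population risk at a point $w_t$, and the answer determines $w_{t+1}$. In stochastic convex optimization (SCO), answering with the empirical gradient can make GD overfit \cite{amir}. Answering with the gradient of one fresh example gives an $\epsilon$-optimal point from $O(1/\epsilon^2)$ examples, although every answer may be far from the truth. Livni \cite{livni} asked whether such wrong answers are unavoidable at this sample size. We study his question with all its parameters left free:
\begin{center}
How many examples does it take to keep $T$ steps of GD in $\R^d$\\ supplied with $\epsilon$-accurate gradients?
\end{center}

The central case is $T=\Theta(1/\epsilon^2)$ with learning rate $\Theta(\epsilon)$. Livni noted that $\tilde O(1/\epsilon^4)$ examples suffice by sample splitting, and $\tilde O(\sqrt d/\epsilon^3)$ by differential privacy \cite{bassily}. For a malicious analyst in place of GD he proved a lower bound of $\Omega(\sqrt T/\epsilon^2)$; Lyu and Talwar \cite{lyu} give related bounds for statistical queries asked in batches. For GD itself he proved $\tilde\Omega(1/\epsilon^{2.5})$ under two assumptions. The oracle has \emph{first-order access}: it sees the loss only at the iterates. It is also \emph{post hoc generalizing}: the empirical gradient stays close to the population gradient along the trajectory.

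That proof embeds $\tilde\Theta(1/\epsilon)$ statistical queries in a run of GD. Gribelyuk et al.\ \cite{gribelyuk} recently showed that $k$ adaptive statistical queries need only $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$ examples. Hence, without post hoc generalization, this embedding cannot improve on the trivial bound $1/\epsilon^2$ by more than logarithmic factors.

\paragraph{Our contribution}
Our first result drops post hoc generalization and determines the sample complexity in all three parameters, up to logarithmic factors. For $T=\Theta(1/\epsilon^2)$ it has four regimes:
\[
\begin{array}{c|cccc}
\text{dimension}& d\le\epsilon^{-1}&\epsilon^{-1}\le d\le\epsilon^{-2}&\epsilon^{-2}\le d\le\epsilon^{-4}&d\ge\epsilon^{-4}\\[2pt]\hline
\text{examples}\rule{0pt}{12pt}&1/\epsilon^2&d/\epsilon&\sqrt d/\epsilon^2&1/\epsilon^4
\end{array}
\]
The explanation is that GD behaves like an adversarial analyst with about $d$ bits of memory. A convex loss can make it run an attack whose state fits in $d$ bits, for any number of steps. Conversely, an oracle can round the iterates so that GD remembers little more than this. A union bound over the rounded iterates gives $\tilde O(d/\epsilon^2)$ examples, and we reduce this to $\tilde O(d/\epsilon+1/\epsilon^2)$.

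Our second result keeps both of Livni's assumptions. In large dimension they require $\Omega(T/\epsilon^3)$ examples, which is tight up to a factor $\log T$. This is $1/\epsilon^5$ in the central case, and it exceeds the earlier bound already for $T=4$.

Both lower bounds retain first-order access, and we do not determine the complexity for oracles that may inspect the whole loss. Among the upper bounds, our contribution is the term $d/\epsilon$. The term $T/\epsilon^2$ is sample splitting, and $\sqrt{dT}/\epsilon$ follows quickly from \cite{gribelyuk}.

The rate $d/\epsilon+1/\epsilon^2$ also governs the excess risk of empirical risk minimizers \cite{feldman,carmon} and of full-batch GD \cite{livnigd}. Those results concern the risk of the output and do not provide accurate gradients. Zrnic and Hardt \cite{zrnic} obtain guarantees for analysts with stable dynamics, a property that GD lacks on nonsmooth losses. We credit the techniques we borrow where they are used.

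\section{Background}
Throughout, $\X$ is a finite domain, and no bound depends on its size. Norms are Euclidean, and $\log$ is the natural logarithm.

\subsection{Adaptive Data Analysis}
An oracle holds a sample $S$ of $m$ independent draws from an unknown distribution $D$ over $\X$. An analyst asks statistical queries $q:\X\to[-1,1]$ one at a time, and sees each answer before choosing the next query. We write $q(D)$ and $q(S)$ for the population and sample means. The oracle is $(\epsilon,\delta)$-accurate if, with probability at least $1-\delta$, every answer is within $\epsilon$ of the corresponding $q(D)$.

\begin{theorem}[{\cite[Theorem 1.2]{gribelyuk}}]\label{thm:sq}
There is an $(\epsilon,\delta)$-accurate oracle for $k$ adaptive queries that uses $(\sqrt k/\epsilon+1/\epsilon^2)\polylog(2k/\epsilon\delta)$ examples.
\end{theorem}
Their oracle works with weighted sample means, and accesses a query only through its values on $S$.

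\subsection{Stochastic Convex Optimization}
A loss is a function $f:\R^d\times\X\to\R$ that is convex and $1$-Lipschitz in its first argument. It comes with a fixed choice of subgradients $\nabla f(w,x)$. The population risk is $F(w)=\E_{x\sim D}f(w,x)$, and we write
\[
\nabla F(w)=\E_{x\sim D}\nabla f(w,x),\qquad \nabla F_S(w)=\frac1m\sum_{x\in S}\nabla f(w,x).
\]
For fixed $w$, Hoeffding's inequality for vectors \cite{pinelis} shows that $O(\log(2/\delta)/\epsilon^2)$ examples give $\|\nabla F_S(w)-\nabla F(w)\|\le\epsilon$ with probability $1-\delta$.

As in Feldman, Guzm\'an and Vempala \cite{fgv}, we turn a gradient into statistical queries using Kashin's representation.

\begin{theorem}[Kashin; see \cite{lv}]\label{thm:kashin}
There is an absolute constant $K\ge1$ such that for every $d$ there is a $d\times2d$ matrix $V$ with orthonormal rows and the following property. Each $v\in\R^d$ with $\|v\|\le1$ equals $\frac{K}{\sqrt{2d}}V\kappa(v)$ for some $\kappa(v)\in[-1,1]^{2d}$.
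\end{theorem}

\section{Problem setup}
We use the model of \cite{livni}. A loss $f$ and a distribution $D$ are fixed, and the oracle receives $S\sim D^m$.

\paragraph{Gradient Descent}
GD with learning rate $\eta$ starts at $w_1=0$. At iteration $t$ it receives a vector $g_t$ from the oracle and sets
\[
w_{t+1}=\Pi(w_t-\eta g_t),
\]
where $\Pi$ projects onto the unit ball.

\begin{definition}
An oracle is \emph{$(\epsilon,\delta)$-accurate} for $T$ iterations of GD if for every $f$ and $D$, with probability at least $1-\delta$,
\[
\|g_t-\nabla F(w_t)\|\le\epsilon\quad\text{for all }t\le T.
\]
It is \emph{$(\epsilon,\delta)$-post hoc generalizing} if the same holds with $\nabla F_S(w_t)$ in place of $g_t$.
\end{definition}
The second notion originates in \cite{cummings}. The bound of \cite{livni} rests on the lower bound for it in \cite{nissim}.

\paragraph{First-order access}
The oracles we study learn about $f$ only along the trajectory.
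\begin{definition}
An oracle has \emph{first-order access} (FOA) if $g_t$ depends only on its random coins, the sample, the iterates $w_1,\dots,w_t$, and the pairs $(f(w_{t'},x),\nabla f(w_{t'},x))$ for $t'\le t$ and $x\in S$.
\end{definition}
The oracle knows $d,T,\epsilon,\eta$ and is computationally unbounded. Our lower bounds also hold if it sees these pairs for all $x\in\X$; see the end of Section~\ref{sec:wrapperproof}.

\section{Main Results}
Define
\[
\Gamma(d,T,\epsilon)=\frac1{\epsilon^2}+\min\left\{\frac d\epsilon,\ \frac{\sqrt{dT}}\epsilon,\ \frac T{\epsilon^2}\right\}.
\]
In both theorems $c,C,\epsilon_0>0$ are absolute constants, $0<\epsilon\le\epsilon_0$, and the learning rate $\eta\in(0,1]$ is arbitrary. Each lower bound holds on a suitable finite domain.

\begin{theorem}\label{thm:main}
For all $d,T\ge1$:
\begin{enumerate}
\item An FOA oracle that is $(\epsilon,1/3)$-accurate for $T$ iterations of GD in $\R^d$ needs
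\[
m\ge c\,\Gamma\left(\frac{d}{\log 2d},T,\epsilon\right).
\]
\item For every $\delta\in(0,1/3]$ there is an $(\epsilon,\delta)$-accurate FOA oracle with
\[
m\le\Gamma(d,T,\epsilon)\polylog(dT/\epsilon\delta).
\]
\end{enumerate}
\end{theorem}
The two parts are proved in Sections~\ref{sec:lowerproof} and~\ref{sec:upperproof}. The next theorem, proved in Section~\ref{sec:posthocproof}, shows that in large dimension post hoc generalization costs one more factor of $1/\epsilon$.

\begin{theorem}\label{thm:posthoc}
Let $T\ge4$ and $d\ge CT\epsilon^{-4}\log^2(T/\epsilon)$. An FOA oracle that is $(\epsilon,1/3)$-accurate and $(\epsilon,1/3)$-post hoc generalizing for $T$ iterations of GD needs
\[
m\ge c\,T/\epsilon^3.
\]
Conversely, in every dimension, $O(T\log(2T/\delta)/\epsilon^3)$ examples suffice for an FOA oracle that is $(\epsilon,\delta)$-accurate and $(\epsilon,\delta)$-post hoc generalizing.
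\end{theorem}

\section{Lower bounds against Gradient Descent}
\subsection{Brief overview}
We start from an interactive fingerprinting attack, following \cite{hu,su15}. Each domain element, or \emph{user}, has a score that measures its correlation with the answers. Users with large scores are removed from later queries. We draw the query means from a concentrated Beta prior, as Steinke and Ullman do for private selection \cite{su17}. With vector queries, a spectral norm bound prevents a few users from absorbing all the correlation. Accuracy $\tau$ then exposes about $1/\tau^2$ sample points per round.

Next we build a convex loss on which GD runs this attack. This is a \emph{GD wrapper} in the spirit of \cite{livni}. The wrapper there uses separate coordinates for every history and runs for $O(1/\epsilon)$ steps. Ours stores only the current state, as one of exponentially many nearly orthogonal vectors. Such packings were used in SCO by Feldman \cite{feldman}, and \cite{schliserman,livnigd} combine them with information stored in the iterate. We also add a quadratic term that halves the accumulated oracle error at every step. This removes the limit on the number of steps.

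\subsection{A tracing game}
The game has integer parameters $N,R,B\ge1$ and a real parameter $\tau$, which always satisfy
\begin{equation}\label{eq:params}
10^3\sqrt{R/N}\le\tau\le10^{-3},\qquad B\ge5\sqrt R.
\end{equation}
Let $r=\tau^{-2}-1$ and $\cube=\{\pm N^{-1/2}\}^N$. For $u\in\R^N$ let
\[
|u|_*=\max_{a\in\cube}\ip au=\|u\|_1/\sqrt N\le\|u\|.
\]
Independently for each round $t\in[R]$, draw:
\begin{itemize}
\item $\theta_t\in\R^N$ with independent coordinates, each distributed as $(2\beta-1)/\sqrt N$ for $\beta\sim\mathrm{Beta}(r/2,r/2)$;
\item given $\theta_t$, vectors $v_{t,1},\dots,v_{t,N}\in\cube$ with mean $\theta_t$, all of whose coordinates are independent;
\item independent uniform variables $U_{t,1},\dots,U_{t,N}\in[0,1)$.
\end{itemize}

A \emph{player} has random coins, independent of these draws, which determine a set $I\subseteq[N]$ of users. Every user $i\in[N]$ has an integer score $s_i$, initially $0$. It is \emph{active} while $|s_i|<B$, and \emph{removed} afterwards. Let $A_t$ be the set of users active at the start of round $t$.

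In round $t$ the player sees all draws of earlier rounds, together with $v_{t,i}$ for $i\in I\cap A_t$. It chooses $a_t\in\cube$. The score of each $i\in A_t$ is then updated by
\begin{equation}\label{eq:score}
s_i\leftarrow s_i+\left\lfloor\sqrt N\Delta_{t,i}+U_{t,i}\right\rfloor,\qquad \Delta_{t,i}=\ip{a_t}{v_{t,i}-\theta_t}.
\end{equation}
The round is \emph{good} if
\[
\ip{a_t}{\mu_t}\ge|\mu_t|_*-\frac\tau{10},\qquad\text{where }\ \mu_t=\frac1N\sum_{i\in A_t}v_{t,i}.
\]

\begin{lemma}\label{lem:trace}
There is an absolute constant $c_1\in(0,1]$ such that for every player:
\begin{enumerate}
\item Conditionally on $I$, each user outside $I$ is removed with probability at most $2e^{-2B^2/(5R)}$.
\item Suppose that
\begin{equation}\label{eq:small}
\E|I|\le10^{-3}\,\frac{R\sqrt N}{\tau B}.
\end{equation}
Then, with probability at least $4/5$, either some round is not good or at least $c_1R/\tau^2$ users of $I$ are removed.
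\end{enumerate}
\end{lemma}

\subsection{A GD wrapper for the game}
For $p\in(0,1]$, let $D_p$ be the distribution on $[N]\cup\{\bot\}$ with mass $p/N$ on each user and mass $1-p$ on $\bot$. The point $\bot$ counts as neither active nor removed.

\begin{lemma}\label{lem:wrapper}
There is an absolute constant $C_2$ such that the following holds whenever
\[
d\ge C_2N\log 2B,\qquad p\tau\ge6400\,\epsilon,\qquad 0<\eta\le1.
\]
There is a random loss $f$ on $\R^d$, built from the draws of the game and independent of $S\sim D_p^m$, such that every FOA oracle induces a player whose set $I$ consists of the users in $S$. Almost surely, if the oracle's first $3R$ answers to GD are $\epsilon$-accurate, then every round is good and
\begin{equation}\label{eq:last}
\|\nabla F_S(w_{3R+1})-\nabla F(w_{3R+1})\|=\tfrac1{20}\,|\chi(S)-\chi(D_p)|.
\end{equation}
Here $\chi$ is the indicator of the users removed by the end of the game.
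\end{lemma}
An oracle's guarantees hold for every fixed loss, so they also hold for this random loss. We first deduce the lower bounds and then prove the two lemmas.

\subsection{Proof of Theorem~\ref{thm:main}, part 1}\label{sec:lowerproof}
Let $f(w,x)=x\,w(1)$, where $x\in\{\pm1\}$ has mean $2\epsilon$ or $-2\epsilon$. An accurate first answer distinguishes the two cases, which requires $\Omega(1/\epsilon^2)$ examples.

For the other term, set $N=\lfloor c_2d/\log2d\rfloor$ for a small absolute constant $c_2$, and
\[
R=\min\left\{\lfloor(T-1)/3\rfloor,\ \lfloor10^{-12}N\rfloor\right\}.
\]
If $R=0$, then $T$ or $d$ is bounded by a constant, and the bound $\Omega(1/\epsilon^2)$ suffices. Otherwise set
\[
B=\lceil5\sqrt R\rceil,\qquad \tau=\max\left\{6400\,\epsilon,\ 10^3\sqrt{R/N}\right\},\qquad p=6400\,\epsilon/\tau.
\]
For small $c_2$ and $\epsilon_0$, these satisfy \eqref{eq:params} and the conditions of Lemma~\ref{lem:wrapper}.

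Suppose that $pm\le c_1R/(10\tau^2)$. We have $\E|I|\le pm$. Since $B\le6\sqrt R$ and $\sqrt N\ge10^3\sqrt R/\tau$, the right side of \eqref{eq:small} is at least $R/(6\tau^2)$. So \eqref{eq:small} holds. By the two lemmas, $|I|\ge c_1R/\tau^2$ with probability at least $2/3-1/5>1/10$. This contradicts the bound on $\E|I|$. Therefore
\[
m>\frac{c_1R}{10p\tau^2}=\Omega\left(\frac R{\epsilon\tau}\right)=\Omega\left(\min\left\{\frac R{\epsilon^2},\frac{\sqrt{RN}}\epsilon\right\}\right).
\]
As $R=\Theta(\min\{T,N\})$, this is $\Omega(\min\{N/\epsilon,\sqrt{NT}/\epsilon,T/\epsilon^2\})$.\qed

\subsection{Proof of Theorem~\ref{thm:posthoc}}\label{sec:posthocproof}
Take $p=1$, $\tau=6400\,\epsilon$, and
\[
R=\lfloor(T-1)/3\rfloor,\qquad B=\left\lceil5\sqrt{R\log(1/\epsilon)}\right\rceil,\qquad N=\left\lceil10^{14}B^2/\epsilon^4\right\rceil.
\]
These satisfy \eqref{eq:params}, and the assumption on $d$ lets us apply Lemma~\ref{lem:wrapper}. Suppose that $m\le c_1R/(30\epsilon\tau^2)$. Then $|I|\le m\le R/\epsilon^3$, which gives \eqref{eq:small}.

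By part 1 of Lemma~\ref{lem:trace},
\[
\E\,\chi(D_1)\le m/N+2\epsilon^{10}\le\epsilon/10.
\]
So $\chi(D_1)\le\epsilon$ with probability at least $9/10$. By part 2 and Lemma~\ref{lem:wrapper}, with probability at least $2/3-1/5$ all answers are accurate and
\[
\chi(S)\ge\frac{c_1R}{\tau^2m}\ge30\epsilon.
\]
Both events occur with probability at least $11/30>1/3$. When they do, the quantity in \eqref{eq:last} is at least $29\epsilon/20$. This contradicts post hoc generalization, so $m=\Omega(T/\epsilon^3)$.

For the converse, answer each iteration with the empirical gradient of a fresh batch. This is $(\epsilon,\delta)$-accurate with $m_0=C'T\log(2T/\delta)/\epsilon^2$ examples in total, for a large constant $C'$. Take $m=\lceil4m_0/\epsilon\rceil$ and ignore the other examples. They are independent of the trajectory, so with probability $1-\delta$ their mean gradient is within $\epsilon/2$ of $\nabla F(w_t)$ for all $t\le T$. The first $m_0$ examples add at most $2m_0/m\le\epsilon/2$ to the error of $\nabla F_S(w_t)$.\qed

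\subsection{Proof of Lemma~\ref{lem:trace}}
Let $\mathcal G_t$ be the $\sigma$-field of everything the player knows when choosing $a_t$, including its coins.

\paragraph{Users outside $I$.}
Fix $i\in A_t\setminus I$, and condition on $\mathcal G_t$ and $\theta_t$. Then $\sqrt N\Delta_{t,i}$ is a sum of $N$ independent centered terms, each with range $2/\sqrt N$. Given also $\Delta_{t,i}$, the rounding error in \eqref{eq:score} is centered and has range at most $1$. By Hoeffding's lemma, the score increment $Y$ satisfies
\[
\E[e^{\lambda Y}\mid\mathcal G_t]\le e^{\lambda^2/2+\lambda^2/8}\quad\text{for all }\lambda\in\R.
\]
A removed user's score no longer changes. The final score thus satisfies $\E[e^{\lambda s_i}\mid I]\le e^{5R\lambda^2/8}$, and Chernoff's bound gives part 1.

From now on assume \eqref{eq:small}. With \eqref{eq:params} it gives $\E|I|/N\le10^{-6}$. By Markov's inequality,
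\begin{equation}\label{eq:half}
\Pr[\text{more than $N/2$ users are removed}]\le2(10^{-6}+2e^{-10})<0.001.
\end{equation}

\paragraph{Good moves correlate with $\theta_t$.}
The variable $Y=2\beta-1$ has $\E Y^2=\tau^2$ and $\E Y^4=3/((r+1)(r+3))\le3\tau^4$. By H\"older's inequality, $\E|Y|\ge\tau/\sqrt3$. Now $|\theta_t|_*$ is the average of $N$ independent copies of $|Y|$. Its mean is therefore at least $\tau/\sqrt3$, and its variance is at most $1/N$.

Write $\mu_t=\rho_t\theta_t+\zeta_t$ with $\rho_t=|A_t|/N$. The set $A_t$ is determined before the draws of round $t$, so $\E\|\zeta_t\|^2\le1/N$. In a good round,
\[
\rho_t\ip{a_t}{\theta_t}\ge\rho_t|\theta_t|_*-\tau/10-2\|\zeta_t\|.
\]
Since $1/\sqrt3-1/5>1/3$, if all rounds are good and all $\rho_t\ge1/2$, then
\begin{equation}\label{eq:corr}
\sum_t\ip{a_t}{\theta_t}\ge\frac{R\tau}3-E_1,\qquad
E_1=\sum_t\Big(\big||\theta_t|_*-\E|\theta_t|_*\big|+4\|\zeta_t\|\Big).
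\end{equation}
Here $\E E_1\le5R/\sqrt N$.

\paragraph{Correlation raises the scores in $I$.}
Let $n_t=|I\cap A_t|$. Given $\mathcal G_t$, the coordinates of $\theta_t$ are independent. Each is a rescaled Beta variable whose two parameters sum to $n_t+r$. Hence
\[
\E[\theta_t\mid\mathcal G_t]=\frac{1}{n_t+r}\sum_{i\in I\cap A_t}v_{t,i},
\]
and each coordinate has conditional variance at most $1/(N(n_t+r))$. It follows that
\[
\sum_{i\in I\cap A_t}\Delta_{t,i}-r\ip{a_t}{\theta_t}=(n_t+r)\ip{a_t}{\E[\theta_t\mid\mathcal G_t]-\theta_t}
\]
is a martingale difference with variance at most $(n_t+r)/N\le2$. Let $E_2$ be its sum over $t$. Let $E_3$ be the sum of all rounding errors of users in $I$, divided by $\sqrt N$. The final scores satisfy
\begin{equation}\label{eq:sum}
\frac1{\sqrt N}\sum_{i\in I}s_i=r\sum_t\ip{a_t}{\theta_t}+E_2+E_3.
\end{equation}
We have $\E E_2^2\le2R$. There are at most $RN$ rounding errors, and they are centered and uncorrelated, so $\E E_3^2\le R/4$.

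\paragraph{A large total score requires many removals.}
Let $W=\sum_t\sum_{i\in A_t}\Delta_{t,i}^2$, and let $G_t$ be the $N\times N$ matrix with rows $v_{t,i}-\theta_t$. Since $\|a_t\|=1$, we have $W\le\sum_t\|G_t\|_{\rm op}^2$. Given $\theta_t$, the entries of $G_t$ are independent, centered, and bounded by $2/\sqrt N$. Such a matrix has $\E\|G_t\|_{\rm op}^2\le C_1$ for an absolute constant $C_1\ge1$ \cite[Theorem 4.4.5]{vershynin}. Thus $\E W\le C_1R$.

Let $J$ be the number of removed users in $I$. A user that is never removed has score below $B$. A user removed in round $t$ has score at most $(B-1)+\sqrt N\Delta_{t,i}+1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac1{\sqrt N}\sum_{i\in I}s_i\le\frac{B|I|}{\sqrt N}+\sqrt{JW}.
\end{equation}

\paragraph{Conclusion.}
Let $E_*=rE_1+|E_2|+|E_3|+B|I|/\sqrt N$. By \eqref{eq:params} and \eqref{eq:small},
\[
\E E_*\le\frac{5R}{\tau^2\sqrt N}+2\sqrt R+10^{-3}\frac R\tau\le0.008\,\frac R\tau.
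\]
By Markov's inequality and \eqref{eq:half}, with probability at least $1-0.064-0.1-0.001>4/5$ we have $E_*\le R/(8\tau)$, $W\le10C_1R$, and all $\rho_t\ge1/2$. If in addition every round is good, then \eqref{eq:corr}, \eqref{eq:sum}, \eqref{eq:cs} and $r\tau^2\ge3/4$ give
\[
\sqrt{JW}\ge\frac{rR\tau}3-E_*\ge\frac R{8\tau}.
\]
So $J\ge R/(640C_1\tau^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:wrapper}}\label{sec:wrapperproof}
Put $\nu=5\epsilon$. The assumptions give $\nu<1/100$.

\subsubsection{The Construction}
\paragraph{States.}
A \emph{table} $s$ lists, for every user, either its score in $\{1-B,\dots,B-1\}$ or the fact that it is removed. There are $(2B)^N$ tables. Given the draws of round $t$, rule \eqref{eq:score} maps every table $s$ and move $a\in\cube$ to a new table $\mathrm{next}_t(s,a)$.

For all $t\le R+1$, $s$ and $a$, introduce states $\ask(t,s)$, $\rd(t,s)$ and $\upd(t,s,a)$. Assign each state $\sigma$ a unit vector $u_\sigma\in\R^{d-N}$. We require that the three kinds of states use disjoint sets of coordinates, and that $|\ip{u_\sigma}{u_{\sigma'}}|\le1/4$ for $\sigma\ne\sigma'$.

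Two random normalized sign vectors in $\R^{d_0}$ violate this bound with probability at most $2e^{-d_0/32}$. Each kind has at most $(R+1)(4B)^N$ states, and $R\le N$. So an assignment exists when $C_2$ is large. We fix one, independently of the draws of the game.

\paragraph{Pieces.}
For $t\le R$, let $q_{t,s}(x)=v_{t,x}$ if $x$ is active in $s$, and $0$ otherwise. Let $q_{R+1,s}(x)$ be the first basis vector of $\R^N$ if $x$ is removed in $s$, and $0$ otherwise. Draw independent uniform offsets $o_{t,a}\in[0,\nu]$, which serve to break ties.

A \emph{piece} has a source state $\sigma$, a target state $\sigma'$, a vector $b(x)$ and an offset $o$. It is the affine function of $(z,y)\in\R^{d-N}\times\R^N$ given by
\[
\ell(z,y;x)=\ip{\tfrac12u_\sigma-u_{\sigma'}}z+\ip{b(x)}y+o.
\]
We use the following pieces, for all $s$ and $a$:
\[
\begin{array}{lllll}
\text{source}&\text{target}&b(x)&o&\\\hline
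\ask(t,s)&\rd(t,s)&-q_{t,s}(x)/4&0&(t\le R+1)\\
\rd(t,s)&\upd(t,s,a)&a/4&o_{t,a}&(t\le R)\\
\upd(t,s,a)&\ask(t+1,\mathrm{next}_t(s,a))&0&0&(t\le R)
\end{array}
\]

\paragraph{Defining $f$.}
Let $\psi(u)=u^2/2$ for $0\le u\le2$, and $\psi(u)=2u-2$ for $u>2$. Set
\[
\phi(z,y;x)=\tfrac12\psi(\|z\|)+\psi(\|y\|)+\max_\ell\ell(z,y;x).
\]
This function is convex, and its Lipschitz constant is at most $\sqrt5+2<5$. Finally, define
\[
f(w,x)=\frac\eta{25}\,\phi(z,y;x),\qquad\text{where }\ (z,y)=(u_{\ask(1,0)},0)+\frac5\eta w.
\]
Then $f$ is convex and $1$-Lipschitz, and $\nabla f=\nabla\phi/5$.

\subsubsection{The trajectory}
Say that an iterate is \emph{at} the state $\sigma$ if
\[
\|z-u_\sigma\|\le2\nu\qquad\text{and}\qquad\|y\|\le\tfrac14+\nu.
\]
The first iterate is at $\ask(1,0)$. We establish three facts about an iterate at a state $\sigma$ that is the source of some piece.

\paragraph{Only pieces with source $\sigma$ attain the maximum.}
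Evaluate the first term of a piece at $z=u_\sigma$. It equals $1/2$ if the source is $\sigma$. Otherwise it is at most $1/4$, because at most one of the source and the target has the same kind as $\sigma$. The value of the whole piece at the iterate differs from this number by at most
\[
3\nu+\tfrac14(\tfrac14+\nu)+\nu<\tfrac18.
\]
This proves the claim for every $x$. An $\ask$ or $\upd$ state is the source of one piece. A $\rd$ state is the source of several, none of which depends on $x$.

\paragraph{An accurate answer moves the iterate to the target.}
Suppose that the maximizing piece is unique, with target $\sigma'$ and vector $b$. If the answer is $\epsilon$-accurate, the step before projection is
\begin{equation}\label{eq:step}
z^+=u_{\sigma'}+\tfrac12(z-u_\sigma)+\xi,\qquad y^+=-\E_{x\sim D_p}b(x)+\xi',\qquad\|\xi\|,\|\xi'\|\le\nu.
\end{equation}
Since $\|b(x)\|\le1/4$, this point is at $\sigma'$. Its distance from $(u_{\ask(1,0)},0)$ is below $5$. The corresponding $w$ thus has norm below $\eta\le1$, and the projection does nothing.

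\paragraph{The move that is read is good.}
Let $s$ be the table at the start of round $t\le R$. After an accurate answer at $\ask(t,s)$, equation \eqref{eq:step} gives $\|y-p\mu_t/4\|\le\nu$. Up to a term common to all $a$, the piece from $\rd(t,s)$ with index $a$ has value
\[
-\ip{u_{\upd(t,s,a)}}{z-u_{\rd(t,s)}}+\tfrac14\ip ay+o_{t,a}.
\]
This is within $4\nu$ of $\frac p{16}\ip a{\mu_t}$. So a maximizing $a$ satisfies
\[
\ip a{\mu_t}\ge|\mu_t|_*-128\nu/p\ge|\mu_t|_*-\tau/10.
\]

\subsubsection{The player}
The player's coins are the sample, the offsets and the oracle's coins. It simulates GD and the oracle. At each iteration it selects one piece, and gives the oracle the values and gradients obtained by replacing the maximum in $\phi$ with that piece. Round $t$, with current table $s$, takes three iterations:
\begin{enumerate}
\item The player selects the piece from $\ask(t,s)$. Evaluating it on $S$ requires only the vectors $v_{t,i}$ with $i\in I\cap A_t$.
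\item It selects the piece from $\rd(t,s)$ that is largest at the current iterate, and plays its index as $a_t$. This requires no further information about the game.
\item It now learns the draws of round $t$, and selects the piece from $\upd(t,s,a_t)$.
\end{enumerate}
This is a legal player whether or not the oracle is accurate. The simulated iterate in step 2 is independent of $(o_{t,a})_{a\in\cube}$, so almost surely there is no tie.

Now run the real interaction with the same randomness. By induction and the three facts above, as long as all earlier answers are accurate, the two runs have the same iterate and the selected piece is the unique maximizer for every $x$. In particular, $f$ is differentiable there, and the oracle receives the same input in both runs.

If the first $3R$ answers are accurate, every round is therefore good, and $w_{3R+1}$ is at $\ask(R+1,s)$ for the final table $s$. The only part of $\nabla f(w_{3R+1},x)$ that depends on $x$ is $-q_{R+1,s}(x)/20$. This gives \eqref{eq:last}.\qed

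\paragraph{Access to the whole domain.}
To handle an oracle that sees values and gradients for every $x\in\X$, use one-time pads as in \cite{hu,su15}. Draw uniform keys $\pi_{i,t}\in\{\pm1\}^N$. Replace user $i$ in $D_p$ by $(i,\pi_{i,1},\dots,\pi_{i,R})$, and let $\X$ contain all tuples of this form. For $t\le R$ and active $i$, set
\[
q_{t,s}(i,\pi_1,\dots,\pi_R)=\pi_t\odot\pi_{i,t}\odot v_{t,i},
\]
where $\odot$ is the coordinatewise product. Nothing changes on the support of the distribution. The keys of users in $I$ and the vectors $\pi_{i,t}\odot v_{t,i}$ for $i\notin I$ are uniform and independent of the game's draws. Adding them to the player's coins lets it evaluate each selected piece on all of $\X$.

\section{Oracles for Gradient Descent}
\subsection{Analysts with bounded memory}
An \emph{analyst with memory $M$} has at most $e^M$ states, one of which is initial. Each state has a statistical query, and a transition rule maps the current state and the answer to the next state. All of this is fixed before the sample is drawn. The oracle knows only $M$ and the number of queries.

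\begin{lemma}\label{lem:memory}
Let $k\ge1$, $\epsilon,\delta\in(0,1/2)$, $L=\lceil\log_22k\rceil$ and $\alpha=\epsilon/(L+1)$. There is a deterministic oracle that is $(\epsilon,\delta)$-accurate for $k$ queries of every analyst with memory $M$, using
\[
m=O\left(\frac{L^2M}\epsilon+\frac{L^3\log(k/\epsilon\delta)}{\epsilon^2}\right)
\]
examples. It evaluates queries only on its sample, and its answers lie in $\alpha\mathbb Z\cap[-3,3]$.
\end{lemma}

We take the architecture of this oracle from Gribelyuk et al.\ \cite{gribelyuk}. The sample is split into a hierarchy of reweighted blocks. When two adjacent blocks disagree, both move toward each other, the upper one by less, and progress is measured jointly. Their analysis uses differential privacy and pays $\sqrt k/\epsilon$.

We use no noise, and instead reset the weights from time to time. After a reset, the past enters a block's weights only through the analyst's state and a short list of corrections. This allows a description length argument in the style of \cite{dworkdl}. A block triggers a reset only after $\Omega(1/\alpha)$ corrections, each worth $\Omega(\alpha^2)$ of progress. With blocks of size $n$, this pays for the $O(M/n)$ cost of describing the state once $n$ is of order $M/\alpha$.

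\subsection{Proof of Theorem~\ref{thm:main}, part 2}\label{sec:upperproof}
We give three oracles and use the cheapest. The first answers each iteration from a fresh batch, and needs $O(T\log(2T/\delta)/\epsilon^2)$ examples.

The other two use Theorem~\ref{thm:kashin}. At $w_t$, ask the $2d$ statistical queries given by the coordinates of $x\mapsto\kappa(\nabla f(w_t,x))$, to accuracy $\epsilon/(2K)$. If $a$ is the vector of answers, then $\hat g_t=\frac K{\sqrt{2d}}Va$ satisfies
\[
\|\hat g_t-\nabla F(w_t)\|\le\epsilon/2.
\]
There are $k=2dT$ queries in total, and first-order access suffices to evaluate them on $S$. The second oracle answers them by Theorem~\ref{thm:sq} and returns $\hat g_t$. It uses $\tilde O(\sqrt{dT}/\epsilon+1/\epsilon^2)$ examples.

The third oracle answers them by Lemma~\ref{lem:memory}. It rounds $w_t-\eta\hat g_t$ to a nearest point $\bar w_{t+1}$ of the lattice $(\eta\epsilon/\sqrt d)\mathbb Z^d$, and returns
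\[
g_t=(w_t-\bar w_{t+1})/\eta.
\]
Then $\|g_t-\hat g_t\|\le\epsilon/2$ and $w_{t+1}=\Pi(\bar w_{t+1})$. Put $\bar w_1=0$. We always have $\|g_t\|\le3K+1$, so $\|\bar w_t\|\le(3K+1)\eta T$. Each coordinate of $\bar w_t$ therefore takes $O(T\sqrt d/\epsilon)$ values.

For fixed $f$, the statistical queries are thus generated by an analyst whose state consists of $t$, the point $\bar w_t$, and the answers received so far in iteration $t$. Its memory is $M=O(d\log(dT/\epsilon))$. By Lemma~\ref{lem:memory}, $\tilde O(d/\epsilon+1/\epsilon^2)$ examples suffice.\qed

\subsection{Proof of Lemma~\ref{lem:memory}}
\subsubsection{The Construction}
Set
\[
\gamma=\frac\alpha2,\qquad Q=2k\left(\frac6\alpha+5\right),\qquad\lambda=\log\frac{4LQ}\delta,\qquad n=\left\lceil128\max\left\{\frac\lambda{\alpha^2},\frac M\alpha\right\}\right\rceil.
\]
Split the sample into blocks $S_1,\dots,S_L$ of size $n$. Then $m=Ln$ is as claimed. Level $j$ holds a function $h_j:\X\to\R$, stored through its values on $S_j$, and a number called its \emph{load}. Both start at zero. Its estimate for the current query $q$ is
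\[
e_j=\frac1n\sum_{x\in S_j}(1+h_j(x))\,q(x).
\]
The oracle proceeds in steps. If $|e_{j+1}-e_j|\le\alpha$ for all $j<L$, it makes a step of \emph{type $0$}: it answers with $e_1$ rounded to $\alpha\mathbb Z$, and the analyst moves on. Otherwise it takes the least $j$ that violates this bound, lets $b=\operatorname{sign}(e_{j+1}-e_j)$, and makes a step of \emph{type $j$}:
\[
h_j\leftarrow h_j+\gamma b\,q,\qquad h_{j+1}\leftarrow h_{j+1}-\tfrac\gamma2b\,q.
\]
Adding $c\,q$ to a level's function adds $|c|$ to its load. If some load now exceeds $1/2$, the highest such level $i$ triggers a \emph{reset}: the functions and loads of levels $1,\dots,i$ return to zero. At all times $|h_j|\le1/2+\gamma\le1$, so the answers lie in $[-3,3]$. After $2k$ steps the oracle stops, and answers any remaining queries with $0$.

For the analysis we monitor the run as follows. Put $e_{L+1}=q(D)$. If the oracle is about to answer while $|e_{L+1}-e_L|>\alpha$, we instead make one step of \emph{type $L$}, which adds $\gamma\operatorname{sign}(e_{L+1}-e_L)\,q$ to $h_L$, and we end the run. Every answer given in the monitored run has error at most $L\alpha+\alpha/2\le\epsilon$. It therefore suffices to show that, with probability $1-\delta$, this run has no step of type $L$ and has fewer than $2k$ steps.

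\subsubsection{Describing an epoch}
The resets of level $j$ divide the run into \emph{epochs} of level $j$. The \emph{final function} of an epoch is $h_j$ at its end, before the reset is applied. For each step of type $j-1$ or $j$ in the epoch, form a \emph{record} with three entries:
\begin{itemize}
\item its position among the epoch's steps of type at most $j$;
\item its type;
\item its sign, or the answer if the type is $0$.
\end{itemize}
There are at most $Q$ possible records.

We claim that the final function is determined by $S_1,\dots,S_{j-1}$, the analyst's state at the start of the epoch, and the list of records. At the start, levels $1,\dots,j$ are all zero. A step of type above $j$ does not affect these levels or the analyst, except by a reset that ends the epoch. So we may replay the steps of type at most $j$ in order, tracking the analyst's state and levels $1,\dots,j$.

A recorded step is read from its record. Any other step has type at most $j-2$. It is the correction at the least $i\le j-2$ with $|e_{i+1}-e_i|>\alpha$, or an answer if there is no such $i$. In both cases it can be computed from $S_1,\dots,S_{j-1}$. (For $j=1$ every step in the replay is recorded.) Resets within the epoch are triggered by levels below $j$, whose loads we track. After the last record we have the final function, which proves the claim.

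Now fix any $h:\X\to[-1,1]$. Since $e^{-v-v^2}\le1-v$ for $|v|\le1/2$,
\[
\E_{x\sim D}\,e^{-h(x)/2-h(x)^2/4}\le1-h(D)/2\le e^{-h(D)/2}.
\]
By independence and Markov's inequality, for every $u>0$,
\[
\Pr\left[h(D)-h(S_j)-\tfrac12h^2(S_j)>2u/n\right]\le e^{-u}.
\]

Condition on $S_1,\dots,S_{j-1}$. By the claim, a first epoch with $\ell\ge1$ records has at most $Q^\ell$ candidate final functions, and a later epoch has at most $e^MQ^\ell$. These candidates do not depend on $S_j$, and we keep only those bounded by $1$. Apply the tail bound with $u=\ell\lambda$ and $u=\ell\lambda+M$ respectively. Over all levels and all $\ell$, the failure probability is at most $2L\sum_{\ell\ge1}(\delta/4L)^\ell\le\delta$.

So with probability at least $1-\delta$, every epoch of every level $j$, with $\ell$ records and final function $h$, satisfies
\begin{equation}\label{eq:epoch}
h(D)-h(S_j)-\tfrac12h^2(S_j)\le\frac2n\Big(\ell\lambda+M\cdot\mathbf 1[\text{the epoch is not the first}]\Big).
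\end{equation}
For $\ell=0$ this is trivial, since $h=0$. Assume from now on that \eqref{eq:epoch} holds.

\subsubsection{Counting the corrections}
Let $k_j$ be the number of steps of type $j$, and let $Z=\sum_{j=1}^L2^jk_j$. Assign to each update $h_j\leftarrow h_j+c\,q$ the \emph{gain} $c\,(q(D)-e_j)$, with $e_j$ evaluated before the step. Give level $j$ the weight $2^j$, and let $G$ be the weighted sum of all gains.

In a step of type $1\le j<L$, the terms containing $q(D)$ cancel between the two levels. Its contribution to $G$ is $2^j\gamma|e_{j+1}-e_j|$, and the same formula holds for type $L$. Hence
\begin{equation}\label{eq:gain}
G\ge\gamma\alpha Z=\tfrac12\alpha^2Z.
\end{equation}

For an upper bound, consider an epoch of level $j$ with updates $c_1q_1,c_2q_2,\dots$ and final function $h=\sum_ic_iq_i$. Expanding $h^2$ shows that its total gain equals
\[
h(D)-h(S_j)-\tfrac12h^2(S_j)+\tfrac12\sum_ic_i^2\,q_i^2(S_j).
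\]
We apply \eqref{eq:epoch} and take the weighted sum over all epochs. There are three contributions.
\begin{itemize}
\item \emph{Squared steps.} A step of type $j\ge1$ contributes at most $\frac12(2^j\gamma^2+2^{j+1}\gamma^2/4)$. The total is at most $\frac3{16}\alpha^2Z$.
\item \emph{Records.} A step of type $j\ge1$ is recorded only at levels $j$ and $j+1$, and an answer only at level $1$. The weighted number of records is at most $3Z+2k$. Since $2\lambda/n\le\alpha^2/64$, they contribute at most $\alpha^2(3Z+2k)/64$.
\item \emph{Resets.} The total weighted load ever added is at most $2\gamma Z=\alpha Z$. A reset triggered by level $i$ erases weighted load more than $2^{i-1}$, and starts epochs of total weight less than $2^{i+1}$. So the epochs that are not first have total weight at most $4\alpha Z$. Since $2M/n\le\alpha/64$, they contribute at most $\alpha^2Z/16$.
\end{itemize}
Comparing with \eqref{eq:gain} gives
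\[
\frac Z2\le\frac{3Z}{16}+\frac{3Z+2k}{64}+\frac Z{16},
\]
so $Z\le2k/13$. As $2^L\ge2k$, there is no step of type $L$. The number of steps is at most $k+Z/2<2k$.\qed

\begin{thebibliography}{99}\small
\bibitem{amir} I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
\bibitem{carmon} D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
\bibitem{cummings} R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT, 2016.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
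\bibitem{dworkdl} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
\bibitem{fgv} V. Feldman, C. Guzm\'an, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. SODA, 2017.
\bibitem{gribelyuk} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem{hu} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
\bibitem{livni} R. Livni. Making progress based on false discoveries. ITCS, 2024. First version on arXiv, April 2022.
\bibitem{livnigd} R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
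\bibitem{lyu} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem{lv} Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Transactions on Information Theory, 2010.
\bibitem{nissim} K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. NeurIPS, 2018.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
\bibitem{schliserman} M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
\bibitem{su15} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
\bibitem{su17} T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.
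\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zrnic} T. Zrnic, M. Hardt. Natural analysts in adaptive data analysis. ICML, 2019.
\end{thebibliography}
\end{document}
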